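# Provably Near-Optimal Surveillance for Epidemic Prevalence in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A surveillance program can test only a few people, and it should pick those whose results say the most about the size of an outbreak. Mishra et al. (2026) formalized this task as TestPrev: choose $k$ nodes of a contact network to maximize mutual information with the prevalence. The objective is not submodular, and they left algorithms with performance guarantees as an open problem.

We give a guarantee for every network under the $d$-hop independent cascade model with known seeds and transmission probabilities at least $\lambda$. For fixed $d$, $\lambda$ and $\epsilon$, a polynomial-time algorithm selects $k\cdot\mathrm{polylog}(n)$ nodes whose infection times come within $\epsilon$ bits of the best $k$ tests. The overhead remains $n^{o(1)}$ for every horizon $d=o(\log n)$. The guarantee extends to other outbreak statistics and holds even against $k$ pooled tests of unlimited size. In that generality, the overhead is optimal up to a constant in the exponent. With no overhead, it is NP-hard to obtain any fixed positive amount of information, even when almost one bit is available.

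## 1 Introduction

Sentinel surveillance tests a small set of individuals in order to learn about an epidemic in the whole population. Earlier network methods choose this set to detect an outbreak or to anticipate its peak (Leskovec et al. 2007; Christakis and Fowler 2010). Mishra et al. (2026) proposed choosing it to maximize mutual information with the outbreak size $Z$. Their criterion accounts for the entire distribution of $Z$, which is often multimodal.

The criterion is difficult to optimize because tests can be worth much more together than separately. Mishra et al. solve a relaxation on paths and give greedy heuristics elsewhere, including GreedyMI for general networks. Their first open problem asks for algorithms with provable guarantees. They also ask for faster methods, and for extensions to statistics such as the time to peak.

**Our contributions.**

1. We give a polynomial-time algorithm, ChainMI, that comes within $\epsilon$ bits of the optimum for budget $k$ on every network (Theorem 4). For fixed $\lambda,d,\epsilon$ and polynomially bounded integer weights, it selects $O(k\log^{2d+1}n)$ nodes and tests each once per generation. The target may be any efficiently computable outbreak statistic with polynomially many values.
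2. The selected nodes serve all bounded losses at once. Their results can be turned into a synthetic outbreak on which any $k$ tests have nearly the correct joint law with the true $Z$.
3. On acyclic networks of depth at most $d$, one test per selected node at the end of the outbreak is enough (Theorem 5).
4. Some budget overhead is computationally necessary (Theorem 1). GreedyMI can need a linear overhead (Observation 2). Against pooled tests, our overhead is optimal up to a constant in the exponent (Theorem 3).

The main result thus relaxes TestPrev in two ways: it uses more tests, and on general networks it takes some of them before the outbreak ends. The benchmark is allowed the same freedom of timing. The results are asymptotic, and we report no experiments. Proofs not given in the main text are in the technical supplement.

## 2 Problem Definition

**Disease model.** Let $G=(V,E)$ be a directed network with $n$ nodes, $m$ edges and a known seed set $S$. An undirected contact is a pair of opposite edges. We delete edges that enter seeds or have probability zero.

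We use the live-edge form of the independent cascade (IC) model (Kempe, Kleinberg, and Tardos 2003). Edge $e$ is *live*, written $\omega_e=1$, independently with probability $\lambda_e\ge\lambda$. The infection time $T_v$ is the length of a shortest live path from $S$ to $v$ if that length is at most $d$, and is $\infty$ otherwise. The final state is $X_v=\mathbf 1\{T_v\le d\}$. Subscripts that are sets denote vectors, as in $X_A$, $T_A$ and $\omega_F$.

**Target.** The target is $Z=\phi(T)$, where $\phi$ is computable in polynomial time and has at most $M$ values. Examples are the time to peak and the prevalence $\sum_v w_vX_v$ with nonnegative integer weights.

**The TestPrev problem.** All tests have unit cost. For a budget $1\le k\le n$, the optimum of TestPrev is
$$\mathrm{OPT}_k=\max_{|A|\le k}I(Z;X_A).$$

**Timed and pooled tests.** Testing $v$ after each of the $d$ generations reveals $T_v$. Testing a *pool* $U\subseteq V$ in the same way reveals $\tau(U)=\min_{v\in U}T_v$. We compete with the stronger benchmark
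$$\mathrm{OPT}^+_k=\max_{U_1,\dots,U_k\subseteq V}I\big(Z;\tau(U_1),\dots,\tau(U_k)\big)\ \ge\ \mathrm{OPT}_k .$$
Our algorithm itself tests only individuals.

Logarithms have base 2, $h$ is the binary entropy function, and $d_{\rm TV}$ is total variation distance. We will often use the following standard continuity bound.

**Lemma 1.** *Let $Z,Z'$ take values in the same set of size $M$, and let $Q,Q'$ be discrete. If $d_{\rm TV}((Z,Q),(Z',Q'))\le x$, then*
$$|H(Z\mid Q)-H(Z'\mid Q')|\le(2+\log M)\sqrt x .$$

## 3 Related Work

The closest work is Mishra et al. (2026). They observe that the TestPrev objective is supermodular when node states are independent. We apply this observation to the edges, which are independent on every network. To our knowledge, no earlier algorithm for TestPrev has a guarantee on general networks. Mishra, Adiga, and Vullikanti (2026) reconstruct outbreaks from given pooled test results.

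Krause and Guestrin (2005) prove a greedy guarantee for information gain when the observations are conditionally independent given the target. Node states given the prevalence do not have this property. Krause and Guestrin (2009) give exact algorithms for related problems on chains. Guarantees based on approximate submodularity (Bian et al. 2017) cannot give a comparable result here, by Observation 2.

Two further ingredients have clear precedents. Replacing a size constraint by a penalty is a standard route to bicriteria guarantees, used for graph cuts by Hayrapetyan et al. (2005). Lemma 2 is a form of DNF sparsification (Gopalan, Meka, and Reingold 2013). In particular, Lovett, Wu, and Zhang (2020) show that, on uniform inputs, the first satisfied rule of a narrow decision list is concentrated on few rules, with sharp bounds of the same shape as ours. We need a monotone version with unequal probabilities, and we prove it by sprinkling.

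Our main new step is a reduction in both directions between testing nodes and observing edges.

## 4 Analytical Results

**The budget must be relaxed.** Without extra tests, there is no constant-factor approximation and no additive approximation better than one bit.

**Theorem 1.** *Fix $\eta\in(0,1/2)$. Consider prevalence instances with one seed, $d=2$, probabilities in $\{1/2,1\}$, weights in $\{0,1,2\}$ and $\mathrm{OPT}_k\ge1-\eta$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds $A$ with $|A|\le k$ and $I(Z;T_A)>\eta$. The same holds for randomized algorithms unless $\mathrm{RP}=\mathrm{NP}$.*

**Extra tests do not repair the greedy method.** GreedyMI repeatedly adds the node that minimizes the conditional entropy of $Z$.

**Observation 2.** *There are stars with $\lambda=1/2$ and weights in $\{1,2\}$ on which $\mathrm{OPT}_2\ge1$, while GreedyMI, even with exact entropies, obtains $o(1)$ bits from $o(n)$ tests.*

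**The overhead needed against pools.** The next bound holds regardless of running time.

**Theorem 3.** *For every $\lambda\le1/2$ and all integers $d,\ell\ge1$, there are a tree with all probabilities equal to $\lambda$, a budget $k$ and a binary target $Z$ such that $\mathrm{OPT}_k^+\ge0.95$, while*
$$I(Z;T_B)\le0.05\qquad\text{whenever }|B|\le k\ell^d/2.$$
*If $\lambda\ell\ge\log(1/\lambda)$, then $\ell=\Theta\big(\log n/(\lambda d)\big)$.*

## 5 Our Approach

**Overview.** Suppose that we could observe edges instead of nodes. Since edges are independent, the residual entropy $H(Z\mid\omega_F)$ is submodular in $F$, so it can be minimized with a penalty for the cost of $F$. We show that this edge problem is equivalent to the node problem up to a small overhead. A test is almost always determined by a few fixed edges. Conversely, the state of an edge can be simulated from a few fixed tests. Both statements follow from one bound on the number of likely infection chains.

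For $0<\epsilon\le1$, set
$$\delta=\frac{\epsilon^2}{16k(2+\log M)^2},\qquad \theta=\frac{\delta}{m},\qquad r=\left\lceil\frac{\log(4/\theta)}{d}\right\rceil,\qquad \kappa=\left(\frac{4r}{\lambda}\right)^{2d}.$$
Note that $r=O\big(1+\log(nM/\epsilon)/d\big)$.

**Theorem 4.** *On every network, ChainMI runs in time polynomial in $n$, $M$ and $1/\epsilon$. With probability at least $1-1/n$, it returns a set $B$ with the following properties.*

*(a) $|B|\le\kappa k\,(3+4R/\epsilon)$, where $R=H(Z)-\mathrm{OPT}_k^+\le\log M$.*

*(b) $I(Z;T_B)\ge\mathrm{OPT}_k^+-\epsilon$.*

*(c) From $T_B$ one can draw, in polynomial time, a synthetic cascade whose pool results $\tau^\ast$ satisfy*
$$d_{\rm TV}\Big(\big(Z,\tau(U_1),\dots,\tau(U_k)\big),\ \big(Z,\tau^\ast(U_1),\dots,\tau^\ast(U_k)\big)\Big)\le\sqrt\epsilon$$
*for every choice of pools $U_1,\dots,U_k$. On both sides, $Z$ is the target in the true outbreak.*

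For fixed $\lambda,\epsilon$ and polynomial $M$, we have $\log\kappa=O\big(d\log(2+\log n/d)\big)$. The overhead is therefore polylogarithmic for fixed $d$, and $n^{o(1)}$ for $d=o(\log n)$. By Theorem 3, the exponent $2d$ cannot be reduced below $d$ in the setting of Theorem 4, and a polynomial overhead can be necessary when $d=\Theta(\log n)$.

Part (c) is a comparison of experiments in the sense of Le Cam (1964). Any decision rule based on $k$ tests can be applied to the synthetic cascade. For every loss in $[0,1]$ that depends on $Z$ and the decision, the expected loss rises by at most $\sqrt\epsilon$.

**Infection chains.** Number the edges. For a pool $U$ containing no seed, list all paths of at most $d$ edges from $S$ to $U$. Order them by length, then by the number of their last edge, then arbitrarily. The *chain of $U$* is the first live path in the list, if there is one. Its length is $\tau(U)$.

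For $U=\{v\}$, the chain ends with the lowest-numbered live edge $(u,v)$ satisfying $T_u=T_v-1$. We call this $u$ the *infector* of $v$. All infectors can be found by breadth-first search.

**Algorithm 1: ChainMI**

1. Simulate $\Theta(\theta^{-1}\log n)$ cascades. For each non-seed $v$, let $P_v$ contain the nodes that are the infector of $v$ in at least a $\theta/2$ fraction of them.
2. For $F\subseteq E$, define
$$B(F)=\Big(\bigcup_{(u,v)\in F}\big(\{u,v\}\cup P_v\big)\Big)\setminus S .$$
3. Find $F$ that minimizes, to additive error $\epsilon/4$,
$$f(F)=H(Z\mid\omega_F)+\frac{\epsilon}{4\kappa k}\,|B(F)|.$$
4. Return $B(F)$.

By Chernoff's bound, the following holds with probability at least $1-1/(2n)$, and we assume it from now on.

> $(\ast)$ Each $P_v$ contains every node that is the infector of $v$ with probability at least $\theta$, and no node for which this probability is below $\theta/4$.

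### 5.1 From Tests to Edges

**Lemma 2.** *Let $p_K$ be the probability that the chain of $U$ is the path $K$. Then*
$$\sum_K p_K^{1/r}\le(r/\lambda)^d .$$
*Consequently, at most $N=d(2r/\lambda)^d$ edges lie on the chain of $U$ with probability at least $\theta/4$.*

*Proof.* Let $D_K$ be the event that no path listed before $K$ is live once all edges of $K$ are made live. This event is decreasing and depends only on edges outside $K$. Hence $p_K\le\Pr(D_K)$.

Consider the thinned probabilities
$$\mu_e=1-(1-\lambda_e)^{1/r}\ge\lambda/r.$$
The union of $r$ independent configurations drawn with probabilities $\mu_e$ has the law of $\omega$. If the union lies in $D_K$, then so does each configuration. Thus $\Pr(D_K)\le\Pr_\mu(D_K)^r$, and
$$p_K^{1/r}\le\Pr\nolimits_\mu(D_K)=\frac{\Pr_\mu(\text{the chain is }K)}{\prod_{e\in K}\mu_e}\le\Big(\frac r\lambda\Big)^d\Pr\nolimits_\mu(\text{the chain is }K).$$
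The events on the right are disjoint for different $K$. Summing proves the first claim.

Let $q_e=\sum_{K\ni e}p_K$. Since $x^{1/r}$ is subadditive and each path has at most $d$ edges,
$$\sum_e q_e^{1/r}\le d\,(r/\lambda)^d.$$
If $q_e\ge\theta/4$, then $q_e^{1/r}\ge2^{-d}$ by the choice of $r$. The second claim follows. ∎

The bound involves neither the degrees of the network nor the size of the pool.

**Lemma 3.** *For every pool $U$ there is $J_U\subseteq E$ with $|B(J_U)|\le\kappa$ such that $\tau(U)$ equals a function of $\omega_{J_U}$, except with probability at most $\delta$.*

*Proof.* If $U$ contains a seed, take $J_U=\emptyset$. Otherwise let $J_U=\{e:q_e\ge\theta\}$, and compute $\tau(U)$ using only the live edges in $J_U$. The answer is correct unless the chain exists and uses an edge outside $J_U$. This has probability at most $m\theta=\delta$.

Lemma 2 gives $|J_U|\le N$. Applied to the pool $\{v\}$ and combined with $(\ast)$, it also gives $|P_v|\le N$. Therefore
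$$|B(J_U)|\le N(N+2)\le3d^2(2r/\lambda)^{2d}\le\kappa ,$$
because $3d^2\le4^d$. ∎

### 5.2 From Edges to Tests

Tests do not reveal edge states. It is enough, however, to generate edge states that have the correct joint law with the outbreak.

**Lemma 4.** *For every $F\subseteq E$, there is a polynomial-time randomized map from $T_{B(F)}$ to a vector $\tilde\omega_F$ such that*
$$d_{\rm TV}\big((T,\omega_F),(T,\tilde\omega_F)\big)\le\delta .$$

*Proof.* Fix a possible value $t$ of $T$. Call an edge $(u,v)$

- *forbidden* if $t_u<d$ and $t_u+1<t_v$;
- *eligible* if $t_v=t_u+1\le d$.

By induction on the generation, $T=t$ holds exactly when all forbidden edges are dead and every non-seed $v$ with $t_v\le d$ has a live eligible incoming edge.

Let $\mathcal G$ be the event that every infected non-seed $v$ has a live edge from $P_v$ that is eligible for the realized $T$. The edge from the infector of $v$ is always live and eligible. So $(\ast)$ and a union bound give $\Pr(\mathcal G^c)\le m\theta=\delta$.

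The event $\{T=t\}\cap\mathcal G$ is an intersection of one constraint per node, each involving only the edges entering that node. Given this event, the sets of incoming edges of different nodes are therefore independent. The edges entering $v$ have the following law.

- Forbidden edges are dead.
- If $v$ is infected, the eligible edges from $P_v$ have their original law, conditioned on at least one being live.
- All remaining edges are independent, with their original probabilities.

Draw $\tilde\omega_F$ by this rule. If an infected $v$ has no eligible edge from $P_v$, skip the conditioning at $v$. The rule needs only the times of the endpoints of edges in $F$, and of the nodes in $P_v$ for their heads $v$. Each such node is a seed or belongs to $B(F)$. The conditioned edges can be sampled one at a time in polynomial time.

If $\Pr(\mathcal G\mid T=t)>0$, the output has the law of $\omega_F$ given $T=t$ and $\mathcal G$. This law is within $\Pr(\mathcal G^c\mid T=t)$ of the law of $\omega_F$ given $T=t$. If $\Pr(\mathcal G\mid T=t)=0$, the same bound is trivial. Averaging over $t$ completes the proof. ∎

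### 5.3 General Networks

**Lemma 5.** *The function $f$ is submodular. Step 3 can be carried out in time polynomial in $n$, $M$ and $1/\epsilon$, with failure probability at most $1/(2n)$.*

**Proof sketch.** For $e\notin F$, independence gives
$$H(Z\mid\omega_F)-H(Z\mid\omega_{F\cup\{e\}})=I(Z,\omega_F;\omega_e),$$
which is nondecreasing in $F$. Also, $|B(F)|$ is a coverage function. To estimate $H(Z\mid\omega_F)$, we fix $\omega_F$ and simulate the other edges, so we never have to condition on test results. The supplement gives the full proof.

*Proof of Theorem 4.* The running time and success probability follow from $(\ast)$ and Lemma 5. Let $F$ be the set found in Step 3, and let $B=B(F)$. Our choice of $\delta$ gives
$$(2+\log M)\sqrt{k\delta}=\epsilon/4,\qquad k\delta\le\epsilon^2/64 .$$

Fix any pools $U_1,\dots,U_k$, and write $\boldsymbol\tau(\omega)$ for the vector of their results. Put $J=\bigcup_iJ_{U_i}$. By Lemma 3, $|B(J)|\le\kappa k$, and there is a function $\psi$ with
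$$\Pr\big(\psi(\omega_J)\ne\boldsymbol\tau(\omega)\big)\le k\delta .\tag{1}$$

*Parts (a) and (b).* Take the pools to be optimal, so that $H(Z\mid\boldsymbol\tau(\omega))=R$. By (1) and Lemma 1,
$$H(Z\mid\omega_J)\le H(Z\mid\psi(\omega_J))\le R+\epsilon/4.$$
The penalty for $J$ is at most $\epsilon/4$. Hence
$$f(F)\le f(J)+\epsilon/4\le R+3\epsilon/4 .\tag{2}$$
Both terms of $f(F)$ are nonnegative. Applying (2) to the penalty term gives (a).

For (b), recall that $Z$ is a function of $T$, and that $\tilde\omega_F$ is generated from $T_B$ using independent randomness. Data processing, Lemmas 4 and 1, and (2) give
$$H(Z\mid T_B)\le H(Z\mid\tilde\omega_F)\le H(Z\mid\omega_F)+\epsilon/4\le R+\epsilon .$$

*Part (c).* Let $\omega'$ be an independent copy of $\omega$. The synthetic cascade is the one determined by
$$\omega^\ast=(\tilde\omega_F,\omega'_{E\setminus F}).$$
It does not depend on the pools. For the analysis, also put $\hat\omega=(\omega_F,\omega'_{E\setminus F})$, which has the law of $\omega$.

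Now let the pools be arbitrary. We have $f(F)\le f(F\cup J)+\epsilon/4$, and adding $J$ raises the penalty by at most $\epsilon/4$. By independence of the edges,
$$I(Z,\omega_F;\omega_{J\setminus F})=H(Z\mid\omega_F)-H(Z\mid\omega_{F\cup J})\le\epsilon/2 .$$
Pinsker's inequality then gives
$$d_{\rm TV}\big((Z,\omega_J),(Z,\hat\omega_J)\big)\le\sqrt\epsilon/2.$$
Apply $\psi$ to both sides, and use (1) for both $\omega$ and $\hat\omega$. This shows that $(Z,\boldsymbol\tau(\omega))$ and $(Z,\boldsymbol\tau(\hat\omega))$ are within $\sqrt\epsilon/2+2k\delta$.

By Lemma 4, replacing $\hat\omega$ with $\omega^\ast$ costs at most a further $\delta$. The total is at most $\sqrt\epsilon/2+3\epsilon^2/64\le\sqrt\epsilon$. ∎

### 5.4 Acyclic Networks

On acyclic networks, the final states are enough.

**Theorem 5.** *Suppose that $G$ is acyclic, no path from a seed has more than $d$ edges, and $Z$ is a function of $X$. Then Theorem 4 holds with $X_B$ in place of $T_B$.*

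*If the benchmark is $\mathrm{OPT}_k$ and the pools in (c) are single nodes, one may take $\kappa=d$ on trees directed away from a single seed, and $\kappa=1$ on one-hop bipartite networks. These two cases need no lower bound on the probabilities.*

*Proof.* In Lemma 4, call $(u,v)$ forbidden if $x_u=1$ and $x_v=0$, and eligible if $x_u=x_v=1$. By induction in topological order, $X=x$ holds exactly when all forbidden edges are dead and every infected non-seed has a live eligible incoming edge. The edge from an infector is again live and eligible. The proofs of Lemma 4 and Theorem 4 therefore apply with $X$ in place of $T$.

The parameter $\lambda$ entered only through the bound $|B(J_U)|\le\kappa$. On a tree, let $J_{\{v\}}$ be the path from the seed to $v$. It determines $T_v$, and $B(J_{\{v\}})$ consists of at most $d$ nodes of that path. In the one-hop case, let $J_{\{v\}}$ be the edges entering $v$. Their tails are seeds, so $B(J_{\{v\}})\subseteq\{v\}$. ∎

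## 6 Conclusions

With a moderate number of extra tests, and with tests taken during the outbreak, TestPrev has a provably near-optimal solution on every network. The reason is that each test depends on few likely infection chains, and the edges of those chains can be simulated from other tests.

We have not obtained this guarantee for end-of-outbreak tests on networks with cycles, or for a single seed drawn uniformly at random. Theorem 3 uses pools and a target other than prevalence, so a smaller overhead may be achievable against $\mathrm{OPT}_k$ alone. Finally, our constants are large, and the practical performance of ChainMI remains to be studied.

## Technical Supplement

### Additional details for Section 2

*Proof of Lemma 1.* Couple the two pairs so that they differ with probability $y\le x$, and let $D$ indicate that they differ. Then
$$\begin{aligned}H(Z\mid Q)&\le H(D)+H(Z\mid Q,D)\\&\le h(y)+y\log M+(1-y)H(Z'\mid Q',D=0)\\&\le h(y)+y\log M+H(Z'\mid Q').\end{aligned}$$
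Use $h(y)\le2\sqrt y$ and symmetry. ∎

### Additional details for Section 4

Both lower bounds use the following fact. Let $(\sigma_i,O_i)$ be independent pairs with $\sigma_i\in\{\pm1\}$, and define the *bias* $\beta_i=\mathbb E\,|\mathbb E[\sigma_i\mid O_i]|$. Then
$$H\Big(\prod_i\sigma_i\ \Big|\ (O_i)_i\Big)\ge1-\prod_i\beta_i .\tag{3}$$
Indeed, the conditional means multiply, and $h((1+x)/2)\ge1-|x|$.

*Proof of Theorem 1.* We reduce from vertex cover in graphs of maximum degree three, which is NP-complete (Garey, Johnson, and Stockmeyer 1976). Let the graph have $n_0$ vertices and $m_0$ edges, and let $c$ be the bound on the cover.

**A set system.** The following gadget comes from the hardness of set basis (Stockmeyer 1975; Jiang and Ravikumar 1993). The family $\mathcal C$ contains $\{x_i,y_i\}$ for each vertex $i$. For each edge $ij$, introduce new elements $a_1,\dots,a_4$, indexed cyclically, and add
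$$C_1=\{x_i,a_1,a_2\},\quad C_2=\{y_j,a_2,a_3\},\quad C_3=\{y_i,a_3,a_4\},$$
$$C_4=\{x_j,a_4,a_1\},\quad C_5=\{a_1,a_2,a_3,a_4\}.$$
No member of $\mathcal C$ contains another. The members containing any given element have a union of size at most 8.

A *basis* is a family of nonempty subsets of members such that every member is a union of basis sets. We claim that a basis of size at most $b=n_0+4m_0+c$ exists exactly when a cover of size at most $c$ exists.

Given a cover, take $\{x_i\}$ and $\{y_i\}$ for its vertices, and $\{x_i,y_i\}$ for the others. For an edge $ij$ with $i$ in the cover, add $\{a_1,a_2\},\{a_3,a_4\},C_2,C_4$. Otherwise add $\{a_2,a_3\},\{a_4,a_1\},C_1,C_3$. This is a basis of the required size.

Conversely, take a basis. Assign a basis set to an edge if it contains one of that edge's $a_l$. Every other basis set lies in some $\{x_i,y_i\}$, and we assign it to $i$. Each vertex receives at least one set. Call $i$ *split* if both $\{x_i\}$ and $\{y_i\}$ are in the basis.

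Each edge receives sets $K_1,\dots,K_4$ with $a_l\in K_l\subseteq C_l$. These are distinct, since any two of $C_1,\dots,C_4$ share at most one element. Suppose that the edge receives no other set and has no split endpoint. If the singleton of the vertex element of $C_l$ is missing from the basis, that element must lie in $K_l$. This happens for one odd and one even index, hence for two consecutive indices $l-1,l$. Then neither $K_{l-1}$ nor $K_l$ lies in $C_5$, and no other basis set contains $a_l$. So $C_5$ is not a union of basis sets, a contradiction.

Thus every edge without a split endpoint receives at least five sets. The split vertices, together with one endpoint of each such edge, form a cover. Its size is at most the size of the basis minus $n_0+4m_0$, which proves the claim.

**The network.** Create a node for each element, with an edge of probability $1/2$ from the seed. For each set $K$ of at least two elements that lies in a member, create a node with probability-one edges from its elements. Identify singletons with element nodes. Then node $K$ is infected exactly when one of its elements is. Members of $\mathcal C$ have weight 1, and all other nodes have weight 0.

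Take $t$ copies that share only the seed, and let $k=tb$. Put $s=t|\mathcal C|+k$. Attach $s^3$ further leaves to the seed, each with probability $1/2$ and weight 2. Every node can be infected in only one generation, so $T_A$ and $X_A$ are equivalent.

**The bias of a copy.** Suppose that the tested nodes in a copy do not form a basis. Then there are $u\in C\in\mathcal C$ such that no tested $K$ satisfies $u\in K\subseteq C$. Let $D$ be the union of the members containing $u$. Consider the event that all elements of $D\setminus C$ are infected and no element of $C\setminus\{u\}$ is. It has probability at least $2^{-7}$ and is independent of $X_u$.

On this event, flipping $X_u$ changes no test result, and it changes the state of exactly one member, namely $C$. The parity of the copy's infected weight therefore has bias at most $1-2^{-7}$.

**The gap.** Let $Z_0=Z\bmod2$. If a cover of size at most $c$ exists, testing a basis in every copy determines $Z_0$. By (3) with no tests,
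$$\mathrm{OPT}_k\ge H(Z_0)\ge1-(1-2^{-7})^t.$$

Now let $|A|\le k$, and suppose that in no copy do the tested nodes form a basis of size at most $b$. Then at least $t/(b+1)$ copies have no tested basis. By (3),
$$I(Z_0;X_A)\le(1-2^{-7})^{t/(b+1)}.$$

Write $Z=Z_0+2(W+L)$, where $L$ counts the infected untested extra leaves. Here $0\le W\le s$. The variable $L$ is binomial with at least $s^3-k$ fair trials, and is independent of $(Z_0,W,X_A)$. Shifting $L$ by at most $s$ changes its law by $O(s^{-1/2})$ in total variation. Applying Lemma 1 with and without conditioning gives
$$I(Z;X_A)\le I(Z_0+2L;X_A)+O(s^{-1/4}\log s)=I(Z_0;X_A)+O(s^{-1/4}\log s).$$

For a sufficiently large $t$, polynomial in the size of the graph, the first case gives $\mathrm{OPT}_k\ge1-\eta$ and the second gives $I(Z;X_A)\le\eta$. So if a cover exists, the assumed algorithm returns a set containing a basis of size at most $b$ in some copy. This can be checked in polynomial time, and it certifies that a cover exists. ∎

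*Proof of Observation 2.* Seed the center of a star with two leaves of weight 1 and $L$ leaves of weight 2. Let
$$b_j=H(\mathrm{Bin}(j,1/2))=\tfrac12\log(\pi ej/2)+o(1),$$
which is strictly increasing in $j$. If both light leaves and $j$ heavy leaves are untested, conditioning on parity shows that the residual entropy is $1+(b_j+b_{j+1})/2$.

When $j\ge1$, testing a light leaf leaves $1+b_j$, while testing a heavy leaf leaves the smaller value $1+(b_{j-1}+b_j)/2$. GreedyMI therefore chooses heavy leaves until none remain, and $o(L)$ of them give $o(1)$ bits. The two light leaves reveal the parity of $Z$, which is a fair bit. ∎

*Proof of Theorem 3.* Put $\rho=\lambda^d(1-\lambda)^{\ell d}$ and $k=\lceil3/\rho\rceil$. Take $k$ complete $\ell$-ary trees of depth $d$, and merge their roots into one seed. Let $Z$ be the parity of the number of trees with an infected leaf.

Suppose that a tree has an untested leaf $x$. Consider the event that the path to the parent of $x$ is live, and that the $(\ell-1)d$ edges branching off the path to $x$ are dead. It has probability $\lambda^{d-1}(1-\lambda)^{(\ell-1)d}$.

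On this event, the edge into $x$ decides whether the tree has an infected leaf, and it affects no test. Each of the two outcomes has total probability at least $\rho$, since $\lambda\le1/2$. The bias of this tree is therefore at most $1-2\rho$.

If $|B|\le k\ell^d/2$, at least $k/2$ trees have an untested leaf. By (3),
$$H(Z\mid T_B)\ge1-(1-2\rho)^{k/2}\ge1-e^{-3}>0.95 .$$
Thus $I(Z;T_B)\le0.05$, and taking $B=\emptyset$ gives $H(Z)\ge0.95$. Pooling the leaves of each tree determines $Z$, so $\mathrm{OPT}_k^+\ge0.95$.

Finally, $k\ell^d\le n\le1+kd\ell^d$. If $\lambda\ell\ge\log(1/\lambda)$, then $\log k=\Theta(\lambda\ell d)$ and $\log\ell=O(\lambda\ell)$. Hence $\log n=\Theta(\lambda\ell d)$. ∎

### Additional details for Section 5

*Proof of Lemma 5.* The identity in the proof sketch shows that the increments of $H(Z\mid\omega_F)$ are nonincreasing in $F$. So this function is submodular, and adding a nonnegative multiple of a coverage function preserves submodularity. Also, $0\le f\le\Lambda:=\log M+n$.

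**Evaluation.** Let $\eta=\epsilon/(32m)$. To estimate $f(F)$, draw $\omega_F$, simulate the remaining edges repeatedly, and compute the entropy of the empirical law of $Z$. This law has at most $M$ values. By Lemma 1, polynomially many simulations estimate the conditional entropy for the drawn $\omega_F$ within $\eta/2$. Averaging over polynomially many draws of $\omega_F$ then estimates $f(F)$ within $\eta$, by Hoeffding's inequality. We can make the failure probability small enough for a union bound over all evaluations below.

**Minimization.** For $x\in[0,1]^E$, sort the edges by decreasing $x_e$, and let $F_i$ consist of the first $i$ edges. We use the following properties of the Lovász extension $\hat f$ of a submodular function (Lovász 1983).

- It is convex and agrees with $f$ on indicator vectors.
- The value $\hat f(x)$ is a convex combination of $f(F_0),\dots,f(F_m)$.
- The increments $f(F_i)-f(F_{i-1})$ form a subgradient at $x$.

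Run $q$ steps of projected gradient descent on $[0,1]^E$ using the estimated increments $\tilde g_j$. Their norms are at most $(\Lambda+2\eta)\sqrt m$. The online gradient bound (Zinkevich 2003), which holds for arbitrary vectors of bounded norm, gives for a suitable fixed step size
$$\frac1q\sum_{j=1}^q\langle\tilde g_j,x_j-x\rangle\le\frac{(\Lambda+2\eta)m}{\sqrt q}\qquad\text{for all }x\in[0,1]^E.$$
Replacing the estimates by the true subgradients changes the left side by at most $2m\eta$. By convexity, some iterate, and hence some evaluated set, has value at most
$$\min f+(\Lambda+2\eta)m/\sqrt q+2m\eta.$$
Returning the evaluated set with the smallest estimate loses at most another $2\eta$. Since $2m\eta+2\eta\le\epsilon/8$, a polynomial number $q$ of steps gives total error at most $\epsilon/4$. ∎
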